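# SHARP SPECTRAL LIMITS FOR THE STOCHASTIC GRADIENT ALGORITHM WITHOUT PERSISTENT EXCITATION

Claude

*Autonomous unpublished manuscript*

Let a vector input $u_n$ and a vector output $y_n$ be related by

$$y_n+A_1y_{n-1}+\cdots+A_py_{n-p}=B_1u_{n-1}+\cdots+B_qu_{n-q}+C(z)w_n,\tag{1}$$

where $C(z)=I+C_1z+\cdots+C_rz^r$, $z$ is the backward shift, and all signals vanish for $n\le0$. Starting from a deterministic $\theta_0$, the stochastic gradient algorithm estimates $\theta^\tau=[-A_1\cdots-A_p\ B_1\cdots B_q\ C_1\cdots C_r]$ by

$$\theta_{n+1}=\theta_n+\frac{\varphi_n}{r_n}(y_{n+1}^\tau-\varphi_n^\tau\theta_n),\qquad r_n=1+\sum_{i=1}^n\|\varphi_i\|^2,\tag{2}$$

$$\varphi_n^\tau=[y_n^\tau\cdots y_{n-p+1}^\tau\ u_n^\tau\cdots u_{n-q+1}^\tau\ \hat w_n^\tau\cdots\hat w_{n-r+1}^\tau],\qquad \hat w_n=y_n-\theta_{n-1}^\tau\varphi_{n-1}.\tag{3}$$

The sequences $u_n$ and $w_n$ are adapted to a filtration $\{\mathscr F_n\}$, and

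$$E(w_{n+1}\mid\mathscr F_n)=0,\qquad E(\|w_{n+1}\|^2\mid\mathscr F_n)\le C_0r_n^\varepsilon,\qquad 0\le\varepsilon<1.\tag{4}$$

Let $d\ge2$ be the dimension of $\varphi_n$, and put

$$\Phi_n=\Big(I-\frac{\varphi_n\varphi_n^\tau}{r_n}\Big)\Phi_{n-1},\quad\Phi_0=I,\qquad S_n=I+\sum_{i=1}^n\varphi_i\varphi_i^\tau.\tag{5}$$

Each $\Phi_n$ is an invertible contraction. The eigenvalues $\lambda_1(n)\ge\cdots\ge\lambda_d(n)$ of $S_n$ are nondecreasing in $n$, and $\lambda_1(n)\le r_n\le d\lambda_1(n)$. Our examples belong to the case $p=r=0$, $q=1$ of (1), namely

$$y_{n+1}=\theta^\tau\varphi_n+w_{n+1},\qquad \varphi_n=u_n\in\mathbb R^d\text{ deterministic},\quad w_n\text{ i.i.d. standard normal}.\tag{6}$$

We begin with the known results.

**Theorem 1** (Chen and Guo; see [1, Theorem 1] and [2]). *If $C(z)-\frac12I$ is strictly positive real, in particular if $r=0$, then $\theta_n\to\theta$ a.s. on the event $\{\Phi_n\to0\}$.*

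For $r=0$ there is a converse [1]. Two runs of (2) on the same data differ at time $n+1$ by $\Phi_n(\theta_0-\theta_0')$. Hence, if $\Phi_n\not\to0$, the initial values that lead to $\theta$ on these data lie in a proper affine subspace.

**Theorem 2.** *Consider vector sequences with $r_n\to\infty$, $r_n=O(r_{n-1})$ and*

$$\lambda_1(n)/\lambda_d(n)=O((\log r_n)^\alpha).\tag{7}$$

(i) (Yao and Zhang [3]) *If $\alpha<1$, every such sequence has $\Phi_n\to0$.*

(ii) (Chen and Guo [1]) *If $\alpha>1$, some such sequence has $\Phi_n\not\to0$.*

Part (i) improved the earlier exponents $1/4$ (see [1]) and $1/3$ (Guo [4]). For the continuous-time equation $\dot x=-\varphi\varphi^\tau x$, Barabanov and Ortega [5] gave necessary conditions for convergence to zero, and a sufficient condition that is not necessary. An estimate can also settle at a wrong value. Becker, Kumar and Wei [6] showed this for the gradient estimate in self-tuning regulation, and Guo [7] showed that weighted least squares has a limit without any excitation.

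Theorem 2(ii) exhibits one failing sequence, which leaves two questions. How weak must the excitation be before *every* sequence fails? And when $\theta_n$ misses $\theta$, must it have a limit? We answer both in terms of the growth of the eigenvalues of $S_n$, by tests that are exact for regular growth. When all eigenvalue ratios are of the order of powers of $\log r_n$, the largest exponent of the condition number that permits $\Phi_n\to0$ turns out to be $2d-3$.

A *profile* $\Lambda$ consists of positive nondecreasing sequences $\Lambda_1(n)\ge\cdots\ge\Lambda_d(n)$, $n\ge0$, with $\Lambda_1(n)\to\infty$. A sequence $\{\varphi_n\}$ *has profile* $\Lambda$ if $\lambda_j(n)\asymp\Lambda_j(n)$ for all $j$, where $\asymp$ means that each side is at most a constant times the other. Every sequence with $r_n\to\infty$ has a profile, for instance its own eigenvalues. A profile is *regular* if $\Lambda_d(n)\to\infty$ and $\Lambda_j(n+1)/\Lambda_j(n)\to1$ for all $j$. Define

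$$L_j(n)=\sum_{i=1}^n\frac{\Lambda_j(i)-\Lambda_j(i-1)}{\Lambda_1(i)}\quad(j\le d),\qquad \omega_j(n)=\frac{\sqrt{\Lambda_{j+1}(n+1)}-\sqrt{\Lambda_{j+1}(n)}}{\sqrt{\Lambda_j(n)}}\quad(j<d),\tag{8}$$

$$E_j=\sum_{m,n\ge0}\omega_j(m)\,\omega_j(n)\,e^{-|L_j(n)-L_j(m)|}\quad(j<d),\tag{9}$$

$$k_-=\max\{j:L_j(\infty)=\infty\},\qquad k_+=\min\big(\{j<d:E_j<\infty\}\cup\{d\}\big).\tag{10}$$

We have $L_1(\infty)=\infty$ by the Abel–Dini theorem, and $L_{j+1}\le L_j+1$ by partial summation. Thus $L_j(\infty)=\infty$ exactly when $j\le k_-$.

Informally, $L_j$ is the damping available in the $j$th eigendirection, and $\omega_j$ is the speed at which the span of the leading $j$ eigenvectors can turn. The sum $E_j$ measures how much error this turning can carry from the weak directions into the strong ones.

The number of identified directions is

$$N=\dim\{x\in\mathbb R^d:\Phi_nx\to0\}.$$

**Theorem 3.** (i) *Every sequence with profile $\Lambda$ satisfies $k_-\le N\le k_+$. In particular, $\Phi_n\to0$ requires $E_1=\cdots=E_{d-1}=\infty$.*

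(ii) *If $\Lambda$ is regular, every integer in $[k_-,k_+]$ is the value of $N$ for some deterministic sequence with $\lambda_j(n)/\Lambda_j(n)\to1$ for all $j$.*

(iii) *In model (6), suppose that the $\varphi_n$ span $\mathbb R^d$ and have a profile with some $E_j<\infty$. Then $P(\theta_n\to\theta)=0$ for every $\theta_0$.*

**Theorem 4.** (i) *Let $C(z)-\frac12I$ be strictly positive real. Then $\theta_n$ has a finite limit on almost every path on which $\{\varphi_n\}$ has a profile with $k_-=d$, or with $k_-<d$ and $\sum_n\omega_{k_-}(n)<\infty$.*

(ii) *Let $\Lambda$ be regular, $k_-<d$ and $\sum_n\omega_{k_-}(n)=\infty$. There is a deterministic sequence with $\lambda_j(n)/\Lambda_j(n)\to1$ for all $j$ such that, in model (6) and for every $\theta_0$, the estimate $\theta_n$ a.s. has no limit.*

On the scale used in Theorem 2, the tests become inequalities between exponents.

**Corollary 1.** *Fix $0=\alpha_1\le\cdots\le\alpha_d$. Let $\mathscr C$ be the class of sequences with $r_n\to\infty$, $r_n=O(r_{n-1})$ and, for large $n$,*

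$$\lambda_j(n)\asymp r_n/(\log r_n)^{\alpha_j},\qquad j=1,\dots,d.\tag{11}$$

(i) *$\mathscr C$ contains a sequence with $\Phi_n\to0$ if and only if*

$$\alpha_{j+1}\le\min(2\alpha_j+1,\ \alpha_j+2),\qquad j=1,\dots,d-1.\tag{12}$$

*The largest $\alpha_d$ allowed by (12) is $2d-3$, attained by $(0,1,3,5,\dots,2d-3)$.*

(ii) *Suppose $\alpha_k\le1<\alpha_{k+1}$. If $\alpha_{k+1}-\alpha_k>2$ and $C(z)-\frac12I$ is strictly positive real, then $\theta_n$ converges a.s. on the event that $\{\varphi_n\}\in\mathscr C$. If $\alpha_{k+1}-\alpha_k\le2$, then $\mathscr C$ contains a sequence for which, in model (6), $\theta_n$ a.s. has no limit.*

*The sequences in both parts can be chosen bounded, with $r_n\asymp n$.*

For example, the exponents $(0,\dots,0,1+\delta)$ force $\Phi_n\not\to0$ for every $\delta>0$, and they allow an estimate with no limit exactly when $\delta\le1$.

The hypothesis on the intermediate eigenvalues cannot be dropped. For $d\ge3$, the growth rates of the extreme eigenvalues, if regular, never exclude consistency.

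**Corollary 2.** *Let $d\ge3$. Let $A(n)\ge B(n)>0$ be nondecreasing, with $B(n)\to\infty$, $A(n+1)/A(n)\to1$ and $B(n+1)/B(n)\to1$. Then some sequence satisfies $\lambda_1(n)/A(n)\to1$, $\lambda_d(n)/B(n)\to1$ and $\Phi_n\to0$.*

The proofs use six lemmas. Lemmas 1–3 give estimates for arbitrary regressors, Lemmas 4 and 5 give the construction, and Lemma 6 passes from $\Phi_n$ to $\theta_n$. The first is a running form of the comparison between information and dissipation that underlies [2, 3].

**Lemma 1.** *Suppose that for $n>s$*

$$x_n=x_{n-1}-\varphi_n\zeta_n/r_n,\qquad\zeta_n=\varphi_n^\tau x_{n-1}+f_n,\tag{13}$$

*and that $F=\|x_s\|^2+\sum_{n>s}f_n^2/r_n<\infty$. Then $\|x_n\|$ converges and, with an absolute constant $c$,*

$$\sup_{n\ge s}\|x_n\|^2+\sum_{n>s}\frac{\zeta_n^2}{r_n}+\sum_{n\ge s}\Big(\frac1{r_n}-\frac1{r_{n+1}}\Big)x_n^\tau S_nx_n\le cF.\tag{14}$$

*Proof.* Since $\|\varphi_n\|^2\le r_n$,

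$$\|x_n\|^2-\|x_{n-1}\|^2\le(-\zeta_n^2+2\zeta_nf_n)/r_n\le(-\tfrac12\zeta_n^2+2f_n^2)/r_n.\tag{15}$$

This gives the convergence of $\|x_n\|$ and bounds the first two terms of (14).

Put $h_n=1-r_{n-1}/r_n$ and $H_n=x_n^\tau S_nx_n/r_n$. From $S_{n-1}\le r_{n-1}I$ we get $\|S_{n-1}^{1/2}(x_n-x_{n-1})\|^2\le h_n(1-h_n)\zeta_n^2$. The inequality $(a+b)^2\le(1+h/2)a^2+(1+2/h)b^2$ then yields

$$x_n^\tau S_{n-1}x_n\le(1+h_n/2)\,x_{n-1}^\tau S_{n-1}x_{n-1}+2\zeta_n^2,$$

which also holds when $h_n=0$. Moreover $\varphi_n^\tau x_n=(1-h_n)\zeta_n-f_n$. Therefore

$$H_n\le(1-h_n/2)H_{n-1}+(4\zeta_n^2+2f_n^2)/r_n.$$

Summing and using $H_s\le\|x_s\|^2$, we obtain $\sum_{n\ge s}h_{n+1}H_n\le cF$. This sum is the third term of (14). ∎

Now let $\{\varphi_n\}$ have profile $\Lambda$, and fix $j$. From here on, $c$ denotes positive constants that do not depend on $s$, on the other time indices, or on the solution of (13).

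Let $P_n$ be the orthogonal projection onto the span of $j$ orthonormal eigenvectors of $S_n$ belonging to $\lambda_1(n),\dots,\lambda_j(n)$, with ties broken arbitrarily. Put

$$Q_n=I-P_n,\qquad p_n=\|P_nx_n\|,\qquad b_n=\Lambda_j(n)(1/r_n-1/r_{n+1}).$$

Since $S_n\ge\lambda_j(n)P_n$, Lemma 1 gives

$$\sum_{n\ge s}b_np_n^2\le cF.\tag{16}$$

Partial summation and $r_n\asymp\Lambda_1(n)$ give

$$\sum_{i=m}^{n-1}b_i=\frac{\Lambda_j(m)}{r_m}-\frac{\Lambda_j(n)}{r_n}+\sum_{i=m+1}^n\frac{\Lambda_j(i)-\Lambda_j(i-1)}{r_i}\ge\frac{L_j(n)-L_j(m)}c-c.\tag{17}$$

For $j<d$ and $s\le m\le n$ define

$$\gamma_m=\sqrt{\frac{\Lambda_{j+1}(m)}{\Lambda_j(m)}},\qquad G(m,n)=\gamma_m+\sum_{i=m}^{n-1}\omega_j(i),\qquad D(m,n)=\sum_{i=m+1}^n\frac{\zeta_i^2}{r_i}.\tag{18}$$

**Lemma 2.** *In the setting of Lemma 1, with $G=G(m,n)$ and $D=D(m,n)$,*

$$\|Q_nx_n-Q_mx_m\|\le c\sqrt F\,G.\tag{19}$$

*If $f_n\equiv0$ and $\|x_s\|\le1$, then also*

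$$\|Q_mx_m\|^2-\|Q_nx_n\|^2\le cG\,(p_m+G+\sqrt D).\tag{20}$$

*Proof.* We first obtain such estimates with $g=g(m,n)=\sqrt{\lambda_{j+1}(n)/\lambda_j(m)}$ in place of $G$.

From $\lambda_j(m)P_m\le S_m\le S_n$ we get $\|P_mQ_n\|\le g$. The projections $P_m$ and $P_n$ have equal rank, so $\|P_n-P_m\|=\|P_mQ_n\|\le g$. For a unit vector $v$ in the range of $Q_n$,

$$\sum_{i=m+1}^n(v^\tau\varphi_i)^2/r_i\le\lambda_{j+1}(n)/r_m\le g^2.$$

By (13) and the Schwarz inequality, $\|Q_n(x_n-x_m)\|\le g\sqrt D$. Consequently

$$\|Q_nx_n-Q_mx_m\|\le g(\sqrt D+\|x_m\|)\le c\sqrt F\,g.\tag{21}$$

If $f_n\equiv0$ and $\|x_s\|\le1$, then $\|x_n\|^2\le\|x_m\|^2-D$ by (15). Also

$$\|Q_nx_n\|^2\ge\|Q_nx_m\|^2-2g\sqrt D\ge\|x_m\|^2-(p_m+g)^2-2g\sqrt D.$$

Subtracting gives $p_n^2\le(p_m+g)^2+2g\sqrt D-D\le(p_m+g)^2+g^2$. Hence

$$p_n\le p_m+2g,\qquad\|Q_mx_m\|^2-\|Q_nx_n\|^2\le g\,(2p_m+g+2\sqrt D).\tag{22}$$

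It now suffices to find a chain $m=n_0\le n_1\le\cdots\le n_h=n$ with $\sum_lg(n_l,n_{l+1})\le cG$. Adding (21) along such a chain gives (19). The first part of (22) gives $p_{n_l}\le p_m+cG$, and adding the second part then gives (20).

Put $\beta=\sqrt{\Lambda_{j+1}(m)}$. For $l\ge1$ let $n_l$ be the largest $i\in[m,n]$ with $\sqrt{\Lambda_{j+1}(i)}\le2^l\beta$, and stop on reaching $n$. Then

$$g(n_l,n_{l+1})\le c\,2^{l+1}\beta/\sqrt{\Lambda_j(n_l)}.$$

For $l=0$ the right side is $2c\gamma_m$. To treat the other terms, let $\psi$ be the step function equal to $\Lambda_j(i)^{-1/2}$ on $[\sqrt{\Lambda_{j+1}(i)},\sqrt{\Lambda_{j+1}(i+1)})$ for $m\le i<n$. Its integral is $\sum_{i=m}^{n-1}\omega_j(i)$.

For $1\le l<h$ we have $\sqrt{\Lambda_{j+1}(n_l+1)}>2^l\beta$, so $\psi\ge\Lambda_j(n_l)^{-1/2}$ on $[2^{l-1}\beta,2^l\beta)$. Thus $g(n_l,n_{l+1})$ is at most $4c$ times the integral of $\psi$ over this interval. The intervals are disjoint, so the chain has the required property. ∎

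We shall also use the identity

$$\gamma_m=\sqrt{\Lambda_{j+1}(0)/\Lambda_j(m)}+\sum_{i<m}\omega_j(i)\sqrt{\Lambda_j(i)/\Lambda_j(m)}.\tag{23}$$

By dominated convergence it shows that

$$\Lambda_j(n)\to\infty\ \text{ and }\ \sum_n\omega_j(n)<\infty\quad\Longrightarrow\quad G(m,\infty)\to0\ \text{ as }m\to\infty.\tag{24}$$

**Lemma 3.** *Let $\mu$ be a measure on $[0,\infty)$, let $a,T>0$, and put $W_\nu=\mu([\nu T,(\nu+1)T))$. Then $\iint e^{-a|t-t'|}\,d\mu(t)\,d\mu(t')<\infty$ if and only if $\sum_\nu W_\nu^2<\infty$.*

*Proof.* The integral is at least $e^{-aT}\sum W_\nu^2$. It is at most $e^{aT}\sum_{\nu,\nu'}W_\nu W_{\nu'}e^{-aT|\nu-\nu'|}$, and $2W_\nu W_{\nu'}\le W_\nu^2+W_{\nu'}^2$. ∎

The sum $E_j$ is the case in which $\mu$ puts mass $\omega_j(n)$ at $L_j(n)$. Its finiteness is therefore unchanged if the exponent in (9) is multiplied by a positive constant, or if finitely many $\omega_j(n)$ are deleted. In the form $\sum W_\nu^2=\infty$, the test resembles the criterion of Hatvani, Krisztin and Totik [8] for the damped oscillator.

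*Proof of Theorem 3(i).* For the lower bound take $j=k_-$, so that $\sum b_n=\infty$ by (17). Applying (16) to the columns of $\Phi_n$ shows that $P_n\Phi_n\to0$ along a subsequence. The matrices $\Phi_n^\tau\Phi_n$ decrease to a limit whose kernel has dimension $N$. Along the subsequence, $\Phi_n^\tau Q_n\Phi_n$ has the same limit and has rank at most $d-j$. Hence $N\ge j$.

For the upper bound let $j=k_+<d$. Then $\Lambda_j(n)\to\infty$, since otherwise $j>1$ and $\sum\omega_{j-1}(n)<\infty$, which would give $E_{j-1}<\infty$.

Suppose that $N>j$. For every $s$, the image under $\Phi_s$ of $\{x:\Phi_nx\to0\}$ has dimension $N$, so it contains a unit vector $x_s$ with $P_sx_s=0$. The solution of (13) from $x_s$ with $f_n\equiv0$ tends to zero and has $F=1$. We show that this is impossible for large $s$.

If $L_j(\infty)<\infty$, then $E_j<\infty$ implies $\sum\omega_j(n)<\infty$. Letting $n\to\infty$ in (19) gives $1\le cG(s,\infty)$, contrary to (24).

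If $L_j(\infty)=\infty$, put

$$J_\nu=\{n:\nu T\le L_j(n)<(\nu+1)T\},\qquad W_\nu=\sum_{n\in J_\nu}\omega_j(n).$$

The increments of $L_j$ are at most 1. By (17) we can therefore fix $T>1$ so that each $J_\nu$ is a nonempty finite interval with $\sum_{n\in J_\nu}b_n\ge1$. By Lemma 3, $\sum W_\nu^2<\infty$.

From (8) we have $L_j(m)-L_j(i)\le\log(\Lambda_j(m)/\Lambda_j(i))$ for $i\le m$. Inserting this in (23), we find for all $m\in J_\nu$ and $n\in J_{\nu+1}$ that

$$G(m,n)\le\Gamma_\nu:=c\Big(e^{-\nu T/2}+\sum_{\nu'\le\nu+1}W_{\nu'}e^{-(\nu-\nu')T/2}\Big).$$

Young's convolution inequality gives $\sum\Gamma_\nu^2<\infty$.

Choose $s=m_h\in J_h$, and for $\nu>h$ let $m_\nu$ minimize $p_n$ on $J_\nu$. Then $p_{m_h}=0$, and (16) gives $\sum_{\nu\ge h}p_{m_\nu}^2\le c$. Also $\sum_{\nu\ge h}D(m_\nu,m_{\nu+1})\le1$. Add (20) over the pairs $(m_\nu,m_{\nu+1})$. The left sides add up to 1, so the Schwarz inequality yields

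$$1\le c\Big(\sum_{\nu\ge h}\Gamma_\nu^2\Big)^{1/2}+c\sum_{\nu\ge h}\Gamma_\nu^2.$$

This is false for large $h$. ∎

*Proof of Theorem 4(i).* We reduce (2) to (13) by the standard passivity and martingale arguments of [2, 9].

Put $\tilde\theta_n=\theta-\theta_n$ and $\xi_n=\hat w_{n+1}-w_{n+1}$. Then $\xi_n$ is $\mathscr F_n$-measurable, $\xi_n=0$ for $n\le0$, and

$$C(z)\xi_n=\tilde\theta_n^\tau\varphi_n,\qquad\tilde\theta_{n+1}=\tilde\theta_n-\varphi_n(\xi_n+w_{n+1})^\tau/r_n.$$

By strict positive realness and Parseval's identity, there is $\kappa>0$ such that

$$s_n=\sum_{i\le n}\big(2\xi_i^\tau C(z)\xi_i-(1+\kappa)\|\xi_i\|^2\big)\ge0\quad\text{for all }n.$$

For $V_n=\operatorname{tr}\tilde\theta_n^\tau\tilde\theta_n+s_{n-1}/r_{n-1}$, condition (4) gives

$$E(V_{n+1}\mid\mathscr F_n)\le V_n-\kappa\|\xi_n\|^2/r_n+C_0\|\varphi_n\|^2r_n^{\varepsilon-2}.$$

The last term is summable, since $\sum\|\varphi_n\|^2r_n^{-1-\delta}\le1/\delta$ for every $\delta>0$. Taking expectations and summing shows that $\sum\|\xi_n\|^2/r_n<\infty$ a.s. As $r_n$ is nondecreasing, $\sum\|\tilde\theta_n^\tau\varphi_n\|^2/r_n<\infty$ a.s. as well.

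For $0<\sigma<(1-\varepsilon)/2$, the martingale series $\sum r_n^{\sigma-1}\varphi_nw_{n+1}^\tau$ is bounded in $L^2$ and converges a.s. By partial summation,

$$M_n:=\sum_{i\ge n}\varphi_iw_{i+1}^\tau/r_i=O(r_n^{-\sigma})\quad\text{a.s.}$$

Let $x_n$ be a column of $\tilde\theta_{n+1}-M_{n+1}$. It satisfies (13), with $\zeta_n$ and $f_n$ the corresponding entries of $\xi_n$ and $\xi_n-\tilde\theta_n^\tau\varphi_n+M_n^\tau\varphi_n$. Thus $F<\infty$ outside a null set that does not depend on any profile.

On a path as in the statement, take $j=k_-$. Then $\Lambda_j(n)\to\infty$, because $L_j(\infty)=\infty$. The vector $Q_nx_n$ converges: it is zero if $j=d$, and otherwise (19) and (24) apply. Since $\|x_n\|$ converges, so does $p_n$, and its limit is zero by (16) and (17). Hence $x_n$ converges, and so does $\theta_n$. ∎

We turn to the construction, which applies the regressors along the axes of a slowly turning orthonormal frame. Moving a vector at little cost by small rotations is a familiar device for products of projections; see, for example, [10]. Here the rotations must also preserve the growth of every eigenvalue.

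Let $\Lambda$ be regular and let $e_1,\dots,e_d$ be the standard basis. Put

$$\ell_j(m)=\Lambda_j(md),\qquad\Delta_j(m)=\ell_j(m)-\ell_j(m-1),\qquad\Omega_j(m)=\frac{\sqrt{\ell_{j+1}(m)}-\sqrt{\ell_{j+1}(m-1)}}{\sqrt{\ell_j(m)}}.$$

Note that $0\le\Omega_j(m)<1$. Given orthogonal matrices $R_m$, define

$$O_0=I,\qquad O_m=O_{m-1}R_m^\tau,\qquad\varphi_{(m-1)d+j}=\sqrt{\Delta_j(m)}\;O_me_j\quad(1\le j\le d,\ m\ge1).\tag{25}$$

The numbers $r_n$ do not depend on the $R_m$, and $r_n\asymp\Lambda_1(n)$. The $d$ vectors of each group are orthogonal, so $Z_m=O_m^\tau\Phi_{md}$ satisfies

$$Z_m=\operatorname{diag}(1-a_j(m))\,R_mZ_{m-1},\qquad a_j(m)=\Delta_j(m)/r_{(m-1)d+j}.\tag{26}$$

Here $a_j(m)<1$, and regularity gives $a_j(m)\to0$ and

$$a_j(m)\asymp L_j(md)-L_j((m-1)d),\qquad\Omega_j(m)\asymp\sum_{n=(m-1)d}^{md-1}\omega_j(n).\tag{27}$$

In particular, $\prod_m(1-a_j(m))=0$ exactly when $j\le k_-$.

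**Lemma 4.** *Suppose that each $R_m$ is a rotation of a plane $(e_j,e_{j+1})$, $j=j(m)$, through an angle of modulus at most $\eta_m\Omega_j(m)$, where $0\le\eta_m\le1/6$ and $\eta_m\to0$. Then $\lambda_i(n)/\Lambda_i(n)\to1$ for all $i$.*

*Proof.* Define matrices with $d$ rows by

$$X_0=\operatorname{diag}\sqrt{\ell_i(0)},\qquad X_m=\big[\,R_mX_{m-1},\ \operatorname{diag}\sqrt{\Delta_i(m)}\,\big].$$

Then $O_mX_mX_m^\tau O_m^\tau=S_{md}-I+X_0^2$. Let $X_m^0$ be the matrix obtained when all rotations are replaced by $I$. Its rows are orthogonal and have norms $\sqrt{\ell_i(m)}$. Let $\rho_i(m)$ be the norm of the $i$th row of $X_m-X_m^0$.

We show by induction that $\rho_i(m)\le\sqrt{\ell_i(m)}$ for all $i$. If this holds up to time $m-1$, rows $j=j(m)$ and $j+1$ of $X_{m-1}$ have norms at most $2\sqrt{\ell_j(m)}$. The rotation leaves the other rows alone and changes each of these two by at most

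$$2\sqrt2\,\eta_m\Omega_j(m)\sqrt{\ell_j(m)}\le3\eta_m\big(\sqrt{\ell_{j+1}(m)}-\sqrt{\ell_{j+1}(m-1)}\big).$$

Row $i$ is affected only when $j+1\in\{i,i+1\}$. Therefore

$$\rho_i(m)\le3\sum_{h=i}^{\min(i+1,d)}\ \sum_{l=1}^m\eta_l\big(\sqrt{\ell_h(l)}-\sqrt{\ell_h(l-1)}\big)\le\sqrt{\ell_i(m)},$$

which closes the induction.

The same bound gives $\rho_i(m)=o(\sqrt{\ell_i(m)})$, since $\eta_l\to0$ and $\ell_i(m)\to\infty$. Consequently

$$(1-o(1))\operatorname{diag}\ell_i(m)\le X_mX_m^\tau\le(1+o(1))\operatorname{diag}\ell_i(m).$$

The constant matrix $X_0^2-I$ is negligible because $\ell_d(m)\to\infty$. The minimax principle now proves the lemma for $n=md$, and monotonicity and regularity extend it to all $n$. ∎

**Lemma 5.** *Let $E_j=\infty$ and $0<\eta\le1/6$. Let $R_1,\dots,R_{m_0}$ be given, and put $v(m)=Z_mx$ with $\|x\|\le1$. For $m>m_0$ let $R_m$ rotate the plane $(e_j,e_{j+1})$ through $\delta_m=\eta\Omega_j(m)$, always in the same direction. For a suitable choice of this direction, $|v_{j+1}(m)|\le2\eta$ for some $m\ge m_0$.*

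*Proof.* Reversing one of the two coordinate axes only reverses the direction of rotation. We may thus assume that $v_j(m_0)\ge0$, $v_{j+1}(m_0)\ge0$ and

$$\begin{aligned}v_j(m)&=(1-a_j(m))\,\big(v_j(m-1)\cos\delta_m+v_{j+1}(m-1)\sin\delta_m\big),\\ v_{j+1}(m)&=(1-a_{j+1}(m))\,\big(v_{j+1}(m-1)\cos\delta_m-v_j(m-1)\sin\delta_m\big).\end{aligned}\tag{28}$$

Suppose that $|v_{j+1}(m)|>2\eta$ for all $m\ge m_0$. Since $\|v(m)\|\le1$ and $2\eta\cos\delta_m>\sin\delta_m$, induction gives $v_j(m)\ge0$ and $v_{j+1}(m)>2\eta$. Hence

$$v_{j+1}(m-1)-v_{j+1}(m)\ge2\eta(1-\cos\delta_m)+v_j(m-1)\sin\delta_m.$$

It follows that $\sum\delta_m^2<\infty$ and $\sum\delta_mv_j(m-1)<\infty$. In particular $\prod\cos\delta_m>0$.

By (27) and $\sup_ma_j(m)<1$, there is $a>0$ with $1-a_j(m)\ge\exp\{-a[L_j(md)-L_j((m-1)d)]\}$. Also, $L_j$ increases by at most $d$ within a group. The first line of (28) therefore gives, for some $c'>0$,

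$$v_j(m-1)\ge c'\sum_{m_0<l<m}\delta_l\,e^{-a(L_j(md)-L_j(ld))}.$$

Combining this with the two convergent series, we obtain

$$\sum_{l,m>m_0}\Omega_j(l)\Omega_j(m)\,e^{-a|L_j(md)-L_j(ld)|}<\infty.$$

By (27) and Lemma 3, $E_j<\infty$. This contradicts the hypothesis. ∎

*Proof of Theorem 3(ii).* Fix $k\in[k_-,k_+]$. We rotate only planes $(e_j,e_{j+1})$ with $j<k$, and for these $E_j=\infty$. The space $U=\operatorname{span}(e_1,\dots,e_k)$ and its orthogonal complement are then invariant under $Z_m$. On $U^\perp$ the matrix $Z_m$ is diagonal, and its diagonal entries have positive limits because $k\ge k_-$. It remains to arrange that $Z_m\to0$ on $U$.

We proceed in stages $i=1,2,\dots$. In stage $i$ put $\eta=1/(i+5)$ and follow $v(m)=Z_me_h$, where $1\le h\le k$ and $h\equiv i\pmod k$. Apply Lemma 5 successively with $j=k-1,k-2,\dots,1$, moving on as soon as $|v_{j+1}|\le2\eta$. Then take $R_m=I$ for at least one step and until $|v_1|\le2\eta$. This takes finitely many steps, since $\prod(1-a_1(m))=0$.

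Once a coordinate has been made small, the rest of the stage only multiplies it by numbers in $(0,1]$. So $\|Z_me_h\|\le2\eta\sqrt d$ at the end of the stage. This norm never increases, and each $h$ is treated infinitely often. Hence $Z_m\to0$ on $U$, and $N=k$. Lemma 4 gives the eigenvalues. ∎

**Lemma 6.** *In model (6), let the $\varphi_n$ span $\mathbb R^d$, and fix $\theta_0$. If $\Phi_n\not\to0$, then $P(\theta_n\to\theta)=0$. If $\Phi_n$ has no limit, then $P(\theta_n\text{ converges})=0$.*

*Proof.* We have

$$\tilde\theta_{n+1}=\Phi_n\Big(\tilde\theta_0-\sum_{i=1}^n\Phi_i^{-1}\varphi_iw_{i+1}/r_i\Big),\qquad\Phi_i^{-1}-\Phi_{i-1}^{-1}=\Phi_i^{-1}\varphi_i\varphi_i^\tau/r_i.$$

If $v^\tau\Phi_i^{-1}\varphi_i=0$ for all $i$, the second identity gives $v^\tau\Phi_i^{-1}=v^\tau$. Then $v^\tau\varphi_i=0$ for all $i$, so $v=0$. Thus the vectors $\Phi_i^{-1}\varphi_i$ span $\mathbb R^d$.

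Choose $i$ so that $\Phi_i^{-1}\varphi_i$ lies outside the proper subspace $\{x:\Phi_nx\to0\}$, or $\{x:\Phi_nx\text{ converges}\}$ in the second case. When the other noise variables are fixed, the event in question occurs for at most one value of $w_{i+1}$. Its probability is zero by Fubini's theorem. ∎

Theorem 3(iii) follows from Theorem 3(i) and Lemma 6.

*Proof of Theorem 4(ii).* Let $j=k_-$. By (27), $\sum\Omega_j(m)=\infty$ and $\prod(1-a_j(m))=0$, while $\kappa_m=\prod_{l\le m}(1-a_{j+1}(l))$ decreases to some $\kappa_\infty>0$. Choose $i_0\ge5$ with $3\sum_{i\ge1}(i+i_0)^{-2}\le\kappa_\infty/2$.

We rotate only the plane $(e_j,e_{j+1})$, in the direction of (28), and follow $v(m)=Z_me_{j+1}$. In stage $i$ put $\eta=1/(i+i_0)$. First take $R_m=I$ until $|v_j|\le\eta$. Then use angles $0\le\delta_m\le\eta\Omega_j(m)$ until their sum is exactly $\eta$. Both parts take finitely many steps.

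During the rotations $|v_j|\le2\eta$, and during the pauses $|v_j|$ does not increase. Hence $v_j(m)\to0$. By (28), every step of stage $i$ satisfies

$$\frac{v_{j+1}(m)}{\kappa_m}\ge\frac{v_{j+1}(m-1)}{\kappa_{m-1}}-\frac{\delta_m^2+2\eta\delta_m}{\kappa_\infty}.$$

The ratio $v_{j+1}(m)/\kappa_m$ starts at 1 and loses at most $3\eta^2/\kappa_\infty$ in stage $i$. So $v_{j+1}(m)\ge\kappa_\infty/2$ for all $m$.

Now $\Phi_{md}e_{j+1}=v_{j+1}(m)\,O_me_{j+1}+o(1)$. The total angle of the plane rotation $O_m$ diverges, since $\sum(i+i_0)^{-1}=\infty$, and its increments tend to zero. Therefore $\Phi_n$ has no limit. Lemmas 4 and 6 complete the proof. ∎

*Proof of Corollary 1.* Consider a profile $\Lambda_j(n)=e^{t_n}t_n^{-\alpha_j}$, where $t_0\ge2\alpha_d+1$ and $t_n$ is nondecreasing and unbounded, with bounded increments. Every member of $\mathscr C$ has such a profile, with $t_n=\log(r_n+c)$ for a large constant $c$. The choice $t_n=\log(n+c)$ gives a regular profile with bounded increments. For this choice, the sequences constructed above are bounded, have $r_n\asymp n$ and belong to $\mathscr C$.

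Write $\alpha=\alpha_j$ and $\beta=\alpha_{j+1}-\alpha_j$. Then

$$L_j(n)-L_j(n-1)\asymp\int_{t_{n-1}}^{t_n}t^{-\alpha}dt,\qquad\omega_j(n)\asymp\int_{t_n}^{t_{n+1}}t^{-\beta/2}dt.$$

Thus $L_j(\infty)=\infty$ exactly when $\alpha\le1$, and $\sum\omega_j(n)<\infty$ exactly when $\beta>2$. Part (ii) follows from Theorem 4.

For part (i), compare (9) with the corresponding double integral. Lemma 3 absorbs the constants in the exponent and shows that $E_j<\infty$ if and only if

$$\sum_\nu\Big(\int_{I_\nu}t^{-\beta/2}dt\Big)^2<\infty,\qquad I_\nu=\Big\{t\ge1:\ \nu\le\int_1^ts^{-\alpha}ds<\nu+1\Big\}.$$

There are three cases.

- If $\alpha<1$, then on $I_\nu$ we have $t\asymp(\nu+1)^{1/(1-\alpha)}$ and $|I_\nu|\asymp t^\alpha$. The sum is comparable to $\int_1^\infty t^{\alpha-\beta}dt$, which is finite exactly when $\beta>1+\alpha$.
- If $\alpha=1$, then $I_\nu=[e^\nu,e^{\nu+1})$ and the terms have order $e^{(2-\beta)\nu}$. The sum is finite exactly when $\beta>2$.
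- If $\alpha>1$, only finitely many $I_\nu$ are nonempty, and the last is a half-line. Again the sum is finite exactly when $\beta>2$.

So $k_+=d$ is equivalent to (12), and Theorem 3 applies. Finally, (12) gives $\alpha_2\le1$ and $\alpha_{j+1}\le\alpha_j+2$, whence $\alpha_d\le2d-3$. The exponents $(0,1,3,\dots,2d-3)$ satisfy (12). ∎

*Proof of Corollary 2.* Take $\Lambda_1=A$, $\Lambda_d=B$ and $\Lambda_2=\cdots=\Lambda_{d-1}=K$, where $K$ starts on $A$ and moves back and forth between $A$ and $B$. To reach $B$, use $K(n+1)=\max(K(n),B(n+1))$. To reach $A$, use

$$K(n+1)=\min\Big\{A(n+1),\ K(n)\,\frac{n+2}{n+1}\,\frac{A(n+1)}{A(n)}\,\frac{B(n+1)}{B(n)}\Big\}.$$

Each passage takes finitely many steps. After each arrival, let $K$ follow the sequence it has reached until its value has first grown by a factor of at least 4. The resulting profile is regular.

For each $j<d$ there are infinitely many disjoint time intervals on which $\Lambda_j=\Lambda_{j+1}$ and the common value grows by a factor between 4 and 5. On each of them $L_j$ increases by at most $\log5$, while the $\omega_j(n)$ add up to at least $\log2$. Each interval contributes at least $(\log2)^2/5$ to $E_j$. Hence $k_+=d$, and Theorem 3(ii) applies. ∎

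*Remark 1.* The bound $N\ge k_-$ is the easy half of Theorem 3(i) and is included to make the range of $N$ exact. As a by-product it covers the endpoint $\alpha=1$ of Theorem 2, asked about in [1] and left open in [3]. Indeed, under those hypotheses $\sum\lambda_d(n)(1/r_n-1/r_{n+1})=\infty$, so the identity in (17) gives $k_-=d$ for the profile $\Lambda_j=\lambda_j$.

*Remark 2.* Theorem 3(i) holds for any vector sequence, but we deduce inconsistency of $\theta_n$ from it only when $r=0$. Theorem 4(i) allows correlated noise and arbitrary feedback. The sharpness statements are proved for regular profiles in model (6), where the regressor can be chosen freely. For a prescribed plant, the lag structure of (3) restricts how the eigenvectors can turn, and we do not know which of the exponents in (12) then remain compatible with consistency.
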